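# THE LIMITS OF ADAPTATION AND RETENTION WITHOUT PRE-TRAINING DATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A fine-tuned model should solve its new task and keep what it learned in pre-training (PT), although the PT data are usually gone. We determine how well this can be done for an arbitrary fine-tuning (FT) population. The PT population is unknown. We assume only that a given Gaussian dominates it in convex order, which covers every centered subgaussian population after rescaling. We first compute the exact minimax loss. It equals the minimum mean-square error (MMSE) against the worst admissible PT population, and convex gates approach it. We then give a hierarchy of convex training problems whose values converge to this loss. Level $k$ is learned from $d^{O(k)}$ FT examples in dimension $d$, under a single moment condition. Finally, we locate a computational threshold for mixtures of $K$ tasks at distance $\rho$ from the PT mean. Put $A=\sqrt k\,K^{1/(2k)}$. When $\rho\gg A$, level $k$ attains the MMSE exponent $\rho^2/8$ without PT data. When $\rho\le A/4$, statistical query algorithms need $d^{\Omega(k)}$ resources to improve substantially on a linear update, even if they know the PT population.

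## 1 INTRODUCTION

Fine-tuning (FT) changes a model so that it performs a new task. The same change can damage behavior learned in pre-training (PT). A gate can limit the damage by applying the change only on some inputs (Zindari et al., 2026). The gate must then separate two populations after seeing examples from just one.

Anonymous (2026) studies this problem in a two-population regression model. That paper computes two benchmarks that use both populations: the best linear loss and the minimum mean-square error (MMSE). It then asks whether FT data alone are enough. It proves that they are for two Gaussian populations with distant means, using one linear gate and exact population gradients. Real FT sets contain many tasks, and their mean need not differ from the PT mean. Two questions therefore remain: what is the smallest loss achievable without PT data for a general FT population, and when can an efficient learner reach it?

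We answer the first question exactly. The smallest worst-case loss equals the largest MMSE over the admissible PT populations (Theorem 1). It is approached by limiting the size of the correction with a convex function of the input, and charging that function its mean under Gaussian noise. We then show that this limit can be learned. A hierarchy of convex problems converges to it for every FT population, and stochastic gradient descent solves each level from polynomially many FT examples (Theorem 2).

For the second question, we measure the difficulty of a task by the number $K$ of linear gates needed to cover it. Level $k$ competes with the best such collection and gives up only an additive $A+2$ in the margin, where $A=\sqrt k\,K^{1/(2k)}$ (Theorem 3). For mixtures of $K$ subgaussian tasks at distance $\rho\gg A$, this yields the MMSE exponent (Corollary 1). At distance $A/4$, we prove that statistical query algorithms need $d^{\Omega(k)}$ resources to halve the linear loss, even with unlimited PT data (Theorem 4). The two benchmarks of Anonymous (2026) thus describe the two sides of a computational threshold.

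## 2 BACKGROUND AND PRELIMINARIES

Inputs lie in $\mathbb R^d$. The populations $p_{\rm ft}$ and $p_{\rm pt}$ are probability laws and need not have densities. The desired correction is zero on PT examples and $h(x)\in\mathbb R^{d_y}$ on FT examples. Anonymous (2026) takes $h(x)=Mx$. In Sections 3 and 4, $h$ may be any measurable map, such as the difference between a fine-tuned network and the original one. We treat $h$ as given until Remark 1, and write $q(x)=\|h(x)\|^2$. A measurable correction $f$ has losses

$$\mathcal L_{\rm ft}(f)=\tfrac12\mathbb E_{p_{\rm ft}}\|f(x)-h(x)\|^2,\qquad \mathcal L_{\rm pt}(f)=\tfrac12\mathbb E_{p_{\rm pt}}\|f(x)\|^2 .$$

Their sum is $\mathcal L(f)$, and $\mathcal L_{\rm MMSE}(p_{\rm ft},p_{\rm pt})=\inf_f\mathcal L(f)$.

Something must be known about $p_{\rm pt}$, since otherwise it could equal $p_{\rm ft}$. Anonymous (2026) assumes $p_{\rm pt}=\mathcal N(0,\Sigma)$ with $\Sigma\preceq RI$. We rescale inputs so that $R=1$, put $\gamma=\mathcal N(0,I)$, and allow the larger class

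$$\mathcal P=\{p:\ \mathbb E_p\|x\|<\infty\text{ and }\mathbb E_p\varphi\le\mathbb E_\gamma\varphi\text{ for every convex }\varphi:\mathbb R^d\to\mathbb R\}.$$

By Jensen's inequality, $\mathcal P$ contains those Gaussians and all their mixtures. For a universal $c>0$, it also contains every centered law with $\mathbb P(|u^\top x|>t)\le2e^{-t^2/(2c^2)}$ for all unit $u$ and $t\ge0$ (van Handel, 2025, Theorem 1.1). We define the worst-case and minimax losses by

$$\overline{\mathcal L}(f)=\sup_{p_{\rm pt}\in\mathcal P}\mathcal L(f),\qquad \mathcal L^\star=\inf_f\overline{\mathcal L}(f).$$

We also use classes that constrain only finitely many moments. A law $p$ with finite moments of order $2k$ is in $\mathcal P_k$ if $\mathbb E_p\varphi(u^\top x)\le\mathbb E_\gamma\varphi(u^\top x)$ for every unit $u$ and every convex univariate polynomial $\varphi$ of degree at most $2k$. In particular, $\mathcal P_1$ consists of all centered laws with covariance at most $I$.

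A random vector $z$ is *1-subgaussian* if $\mathbb Ee^{w^\top z}\le e^{\|w\|^2/2}$ for all $w$. We write $Z$ for a standard normal variable and $y_+=\max\{y,0\}$.

## 3 MINIMAX PREDICTION AND FUNDAMENTAL LIMITS

The MMSE gate depends on the PT density. We replace it by a budget $F(x)\ge0$ for the squared size of the correction:

$$f_F(x)=\min\Big\{1,\sqrt{F(x)/q(x)}\Big\}\,h(x),$$

with $f_F(x)=0$ where $q(x)=0$. If $F$ is convex, then $\mathbb E_{p_{\rm pt}}\|f_F\|^2\le\mathbb E_{p_{\rm pt}}F\le\mathbb E_\gamma F$ for every $p_{\rm pt}\in\mathcal P$. Hence

$$\overline{\mathcal L}(f_F)\le\mathcal J(F):=\tfrac12\mathbb E_{p_{\rm ft}}\big(\sqrt q-\sqrt F\big)_+^2+\tfrac12\mathbb E_\gamma F. \tag{1}$$

The objective $\mathcal J$ involves only FT inputs and Gaussian noise. Minimizing it is optimal among all methods.

**Theorem 1** (Exact minimax loss)**.** *For every FT population with $\mathbb E_{p_{\rm ft}}q<\infty$,*

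$$\mathcal L^\star=\sup_{p_{\rm pt}\in\mathcal P}\mathcal L_{\rm MMSE}(p_{\rm ft},p_{\rm pt})=\inf_{F\ge0\ \mathrm{convex}}\mathcal J(F).$$

Appendix A contains the proof. The first equality says that PT data do not lower the worst-case loss. One correction, chosen without them, has the same guarantee over $\mathcal P$ as an oracle that is told $p_{\rm pt}$. PT data can still help for a particular favorable population. The second equality identifies a sufficient architecture: nothing is lost by requiring the budget to be convex.

## 4 LEARNING CONVEX GATES

Theorem 1 optimizes over all convex functions. For training, we need a finite-dimensional family that is convex in the input and concave in its parameters.

Fix $k\ge1$ and let $D=\binom{d+k}{k}\le(d+1)^k$. Let $v(z)\in\mathbb R^D$ list the Hermite polynomials of degree at most $k$, orthonormal under $\gamma$. A matrix $\Lambda\succeq0$ defines a sum of squares

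$$P_\Lambda(z)=v(z)^\top\Lambda v(z),\qquad \mathbb E_\gamma P_\Lambda=\operatorname{Tr}\Lambda .$$

Every sum of squares of degree at most $2k$ has this form. Since $P_\Lambda$ need not be convex, we pass to a convex function below it.

Let $\mathcal Y$ be the set of matrices $Y=\tilde{\mathbb E}[vv^\top]\succeq0$, where $\tilde{\mathbb E}$ is a linear functional on polynomials of degree at most $2k$ with $\tilde{\mathbb E}1=1$. This is an affine slice of the positive semidefinite cone. The vector $\bar z(Y)=\tilde{\mathbb E}z$ consists of entries of $Y$. Define two scores

$$s_\Lambda(x)=\inf_{Y\in\mathcal Y,\ \bar z(Y)=x}\langle\Lambda,Y\rangle,\qquad t_\Lambda(x)=\inf_{Y\in\mathcal Y}\big\{\langle\Lambda,Y\rangle+\|x-\bar z(Y)\|\big\}. \tag{2}$$

Each is a semidefinite program of size polynomial in $D$, and we treat these programs as solved exactly. We use $s_\Lambda$ here and $t_\Lambda$ in Section 5.

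**Proposition 1** (Properties of the scores)**.** *Let $\Lambda\succeq0$.*

*(a) Both scores are convex in $x$, the score $t_\Lambda$ is 1-Lipschitz, and $0\le t_\Lambda\le s_\Lambda\le P_\Lambda$.*

*(b) Both scores are concave and nondecreasing in $\Lambda$. If $\Lambda\succeq\lambda I$ with $\lambda>0$, each infimum is attained. A minimizer $Y$ is a supergradient in $\Lambda$, and $\lambda\|Y\|_F$ is at most the score.*

*(c) If $\ell$ is affine and $P_\Lambda-\ell$ is a sum of squares, then $s_\Lambda\ge\ell$. If also $\|\nabla\ell\|\le1$, then $t_\Lambda\ge\ell$.*

We prove this in Appendix B.1. By part (c), one matrix can represent many linear gate scores without identifying them. The level-$k$ problem is

$$\mathcal L_k=\inf_{\Lambda\succeq0}\mathcal J_k(\Lambda),\qquad \mathcal J_k(\Lambda)=\tfrac12\mathbb E_{p_{\rm ft}}\big(\sqrt q-\sqrt{s_\Lambda}\big)_+^2+\tfrac12\operatorname{Tr}\Lambda .$$

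We train on independent FT inputs $x_1,\dots,x_n$ by projected stochastic gradient descent:

$$\Lambda_{i+1}=\Pi_{\mathcal K}\big(\Lambda_i-\eta\,G(\Lambda_i,x_i)\big),\qquad \bar\Lambda=\frac1n\sum_{i=1}^n\Lambda_i . \tag{3}$$

Here $\Pi_{\mathcal K}$ is Frobenius projection onto a convex set $\mathcal K$. The subgradient $G$ uses the minimizer $Y$ of least norm in (2).

**Theorem 2** (FT-only learning reaches the minimax loss)**.** *Let $p_{\rm ft}$ be any population with $\mathbb E_{p_{\rm ft}}q<\infty$.*

*(a) The values $\mathcal L_k$ decrease to $\mathcal L^\star$, and for every $k$,*

$$\mathcal L_k\le\sup_{p_{\rm pt}\in\mathcal P_k}\mathcal L_{\rm MMSE}(p_{\rm ft},p_{\rm pt}). \tag{4}$$

*(b) Suppose $\mathbb E_{p_{\rm ft}}q^2\le H^2$, $0<\varepsilon\le H$, and $n\ge4D^2(H/\varepsilon)^4$. Run (3) with*

$$\Lambda_1=\frac\varepsilon DI,\quad \mathcal K=\{\Lambda\succeq\Lambda_1\},\quad G=I-\Big(\sqrt{q(x)/s_\Lambda(x)}-1\Big)_+Y,\quad \eta=\frac{\varepsilon}{2D\sqrt n}.$$

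*Then the correction $\hat f=f_F$ with $F=s_{\bar\Lambda}$ satisfies $\mathbb E\,\overline{\mathcal L}(\hat f)\le\mathcal L_k+\varepsilon$.*

*(c) For $k=1$, equality holds in (4), and (b) remains true with $\mathcal P_1$ in place of $\mathcal P$.*

Appendix B.2 gives the proof. No separation or distributional model is assumed for the FT data. Inequality (4) says what each level buys. If $\mathcal L_k$ is large, then some PT population satisfying all the constraints of degree $2k$ defeats even the MMSE oracle.

The first level is especially simple. There $s_\Lambda(x)=\|Wx+b\|^2$ and $\operatorname{Tr}\Lambda=\|W\|_F^2+\|b\|^2$ for some $W,b$. Clipping the correction to length $\|Wx+b\|$, with ordinary weight decay, is therefore exactly minimax when only the PT mean and a covariance bound are known.

**Remark 1** (Learning the correction)**.** In the noiseless linear model with an FT density, $d$ labeled examples determine $M$. More generally, let $\hat h$ be learned from separate FT data, with error $\mathcal E=\frac12\mathbb E_{p_{\rm ft}}\|\hat h-h\|^2$ and $\mathbb E_{p_{\rm ft}}\|\hat h\|^4\le H^2$. By the triangle inequality in $L^2$, exchanging $h$ and $\hat h$ changes $\sqrt{\mathcal J_k(\Lambda)}$ and $\overline{\mathcal L}(f)^{1/2}$ by at most $\sqrt{\mathcal E}$ each. Training the gate for $\hat h$ thus gives expected worst-case loss at most $(\sqrt{\mathcal L_k+\varepsilon}+2\sqrt{\mathcal E})^2$ for the true target.

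## 5 RETENTION ACROSS MANY TASKS

We now quantify how large $k$ must be. From here on, $h(x)=Mx$ and $\Gamma=\|M\|_F^2=\mathbb E_\gamma q>0$.

The gate $\sigma(w^\top x-B)$ of Zindari et al. (2026) switches on at distance $\tau=B/\|w\|$ from the PT mean. We call $\tau$ its margin. Our benchmark is the best union of $K$ hard gates with this margin:

$$\mathrm{OPT}_K(\tau)=\inf_{\|u_1\|=\dots=\|u_K\|=1}\tfrac12\mathbb E_{p_{\rm ft}}\Big[q(x)\,\mathbf 1\big\{\max_j u_j^\top x<\tau\big\}\Big].$$

Even one such gate opens with probability $e^{-(1+o(1))\tau^2/2}$ under $\gamma$. We want the same exponent without searching for the $K$ directions. For this we use

$$f_\Lambda(x)=\mathbf 1\{t_\Lambda(x)\ge\tau-1\}\,Mx,\qquad A=\sqrt k\,K^{1/(2k)} .$$

**Theorem 3** (Competing with $K$ gates)**.** *Let $p_{\rm ft}$ be any population with $\mathbb E_{p_{\rm ft}}q^2\le H^2$, where $H>0$. Suppose $a=\tau-A-2\ge0$, $\varepsilon>0$, and $n\ge(AHD\tau/\varepsilon)^2$. Run (3) with*

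$$\Lambda_1=\frac ID,\quad \mathcal K=\{\Lambda\succeq\Lambda_1,\ \operatorname{Tr}\Lambda\le A+1\},\quad G=-q(x)\mathbf 1\{t_\Lambda(x)<\tau\}\,Y,\quad \eta=\frac{A}{HD\tau\sqrt n}.$$

*Then*

$$\mathbb E\,\mathcal L_{\rm ft}(f_{\bar\Lambda})\le\tau\,\mathrm{OPT}_K(\tau)+\varepsilon,\qquad \sup_{\Lambda\in\mathcal K}\ \sup_{p_{\rm pt}\in\mathcal P}\mathcal L_{\rm pt}(f_\Lambda)\le\Gamma(a^2+2)e^{-a^2/2}.$$

See Appendix C.1 for the proof. The retention bound covers every iterate and every training set. The Lipschitz property of $t_\Lambda$ is what preserves the exponent. Using a low degree raises the Gaussian mean of the score to about $A$, but its fluctuations keep unit scale. The cost is therefore subtracted from the margin, and it becomes negligible once $\tau\gg A$.

Let $\mathcal M(K,\rho)$ be the class of mixtures of at most $K$ components $\mu_j+z_j$, with $\|\mu_j\|\ge\rho$ and each $z_j$ 1-subgaussian. The weights are arbitrary, the components may overlap, and the overall mean may be zero.

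**Corollary 1** (MMSE exponent for $K$ tasks)**.** *Let $p_{\rm ft}\in\mathcal M(K,\rho)$ with $\rho\ge A+2$. In Theorem 3, take $H\ge\Gamma$ and $\tau=(\rho+A+2)/2$. Then*

$$\mathbb E\,\overline{\mathcal L}(f_{\bar\Lambda})\le H\rho^3\exp\Big(-\frac{(\rho-A-2)^2}{8}\Big)+\varepsilon . \tag{5}$$

*Conversely, $\mathcal L_{\rm MMSE}(\mathcal N(\mu,I),\gamma)\ge\frac\Gamma4\mathbb P(Z\ge\rho/2)$ whenever $\|\mu\|=\rho$.*

This is proved in Appendix C.2. When $A=o(\rho)$, both bounds have exponent $(1+o(1))\rho^2/8$. The learner reaches any accuracy down to this floor at a cost polynomial in $D$, $\rho$, and $H/\varepsilon$. For comparison, Theorem 3 of Anonymous (2026) treats one Gaussian task and gives an exponent of about $\rho^2/379$.

For $K\ge2$, the choice $k=\lceil\log K\rceil$ gives $A^2\le e\lceil\log K\rceil$. Separation $\rho\gg\sqrt{\log K}$ therefore suffices if we accept cost $d^{O(\log K)}$. Fixed $k$ requires separation polynomial in $K$. We next show that this tradeoff is necessary for a broad class of algorithms.

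## 6 A COMPUTATIONAL THRESHOLD

A statistical query (SQ) algorithm (Kearns, 1998) adaptively submits functions $\psi:\mathbb R^d\to[-1,1]$. It receives $\mathbb E_{p_{\rm ft}}\psi$ up to an adversarial error of size at most $\xi$. This covers gradient training of any architecture when bounded population gradients are known to limited accuracy. The learner of Theorem 3 has an SQ implementation in which the number of queries and $1/\xi$ are polynomial in $D$, $\tau$, and $H/\varepsilon$ (Appendix D.2).

For the lower bound, we reveal both $M$ and $p_{\rm pt}$ to the algorithm. It can then label any input and generate unlimited replay data.

**Theorem 4** (The linear loss is a computational barrier)**.** *Let $k\ge4$, $K\ge e^k$, and $m=\lfloor A^2/e\rfloor\le d$. Put $p_{\rm pt}=\gamma$ and $\beta=(m/(3d))^{k+1}$. There is a finite family of populations in $\mathcal M(K,A/4)$, each with $\mathbb E[xx^\top]=I$ and $\mathbb Eq^2\le3\Gamma^2$, with the following property. For every randomized SQ algorithm making at most $N$ queries of tolerance $\xi$, some member and some valid answers force its output to satisfy*

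$$\mathbb E\,\mathcal L(\hat f)\ge\frac\Gamma4\Big(1-\frac{N\beta}{\xi^2}-4\sqrt\beta\Big). \tag{6}$$

*In particular, if $A^2\le\sqrt d$, guaranteeing expected loss at most $\Gamma/8$ requires $N/\xi^2\ge d^{(k+1)/2}$.*

Appendix D.1 contains the construction. Both populations have second moment $I$, so $\Gamma/4$ is exactly the best linear loss, attained by $Mx/2$ (Anonymous, 2026, Proposition 1). Overlap is not the cause of failure. For fixed $k$ and $K\to\infty$, Corollary 1 at level $\lceil\log K\rceil$ gives $\mathcal L^\star\le\Gamma e^{-(1-o(1))\rho^2/8}$ on the same family, with $\rho=A/4$.

The upper and lower bounds match up to constant factors in the separation and in the exponent of $d$. For example, fix $k\ge16$, let $\rho^2=K^{1/k}$ grow, and suppose $k\rho^2\le\sqrt d$. Halving the linear loss on $\mathcal M(K,\rho)$ then requires $d^{\Omega(k)}$ SQ resources with full knowledge of the PT population. Level $k+1$ uses no PT data and reaches any fixed accuracy $\varepsilon/H$ with $d^{O(k)}$ resources.

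The lower bound concerns SQ algorithms, and we do not prove hardness for all algorithms. Our upper bounds concern the gates in (2), whose higher levels are expensive in large dimension.

## 7 RELATED WORK

The closest work is Anonymous (2026), which builds on the model and gate of Zindari et al. (2026). We take the losses, both benchmarks, and the central question from these papers. Ben-Kish et al. (2026) also localize updates with a gate, motivated by density estimation on the current task. Our results identify the best guarantee available to any such method over $\mathcal P$.

Least favorable distributions are classical in robust testing (Huber & Strassen, 1973). Lanckriet et al. (2002) use moment duality for one-class classification, and Larsson et al. (2025) describe tests of general hypotheses defined by constraints. Theorem 1 is a duality of this kind for the adaptation and retention loss. Its step of completing a measure by one atom comes from the extended convex order of Beiglböck & Juillet (2016). The score $s_\Lambda$ is a version of the semidefinite convex envelope of Laraki & Lasserre (2008), and $t_\Lambda$ is its classical Lipschitz regularization. We use their concavity in $\Lambda$ to train them.

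The scale $K^{O(1/k)}$ is familiar from sum-of-squares clustering (Hopkins & Li, 2018; Kothari et al., 2018), which Diakonikolas et al. (2024) extend to all subgaussian components. Those methods recover components with bounded moments. Theorem 3 does not require the FT population to have components, and it keeps the sharp retention exponent. Diakonikolas et al. (2026) learn from positive examples when the input law is smooth relative to a Gaussian. Our FT population may be singular.

Diakonikolas et al. (2023) prove an SQ lower bound for distinguishing separated Gaussian mixtures from a Gaussian, and this is the closest result to Theorem 4. Their bound allows exponentially many queries, but it loses a factor exponential in the squared separation. Ours uses subgaussian components and avoids that factor, so it applies when $\rho$ is a power of $d$. We combine limited independence from linear codes (Alon et al., 1986) with the Fourier method of Blum et al. (1994).

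## AI USE STATEMENT

An AI system produced the results, proofs, and text of this paper. No experiments were run.

# Appendix

## A MISSING PROOFS FROM SECTION 3

We use the following form of the minimax theorem of Fan (1953). Let $\mathcal F$ be convex, and let $\mathcal A$ be convex, compact, and Hausdorff. If a real function $\Psi(F,\alpha)$ is convex in $F$, and concave and upper semicontinuous in $\alpha$, then $\inf_F\max_\alpha\Psi=\max_\alpha\inf_F\Psi$.

**Lemma 1** (Constructing an unfavorable PT population)**.** *Assume $\mathbb E_{p_{\rm ft}}q<\infty$, and consider either of these cases:*

*(i) $\mathcal C$ is the set of maxima of finitely many affine functions, and $\mathcal Q=\mathcal P$.*

*(ii) $\mathcal C$ is the set of functions $\varphi(u^\top x)$ that define $\mathcal P_k$, and $\mathcal Q=\mathcal P_k$.*

*Let $\mathcal F$ be the cone of finite sums of nonnegative members of $\mathcal C$. Then*

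$$J:=\inf_{F\in\mathcal F}\mathcal J(F)\le\sup_{p_{\rm pt}\in\mathcal Q}\mathcal L_{\rm MMSE}(p_{\rm ft},p_{\rm pt}).$$

*Proof.* We first find a reweighting of $p_{\rm ft}$ by duality, and then complete it to an admissible population.

Fix $T\ge1$. Let $\mathcal A$ be the set of $\alpha\in L^2(p_{\rm ft})$ with $0\le\alpha\le T$ that vanish outside the ball of radius $T$. It is convex and weakly compact. Define

$$\Psi(F,\alpha)=\mathbb E_{p_{\rm ft}}\Big[\frac{q\alpha}{1+\alpha}-\alpha F\Big]+\mathbb E_\gamma F .$$

This is affine in $F$ and concave in $\alpha$. It is norm-continuous on $\mathcal A$ by dominated convergence, so concavity makes it weakly upper semicontinuous.

At a point where $F>0$, the bracket is maximized over $\alpha\ge0$ at $(\sqrt{q/F}-1)_+$, with value $(\sqrt q-\sqrt F)_+^2$. Truncating this maximizer at $T$ loses at most $q/(1+T)$. The same estimate holds where $F=0$, using $\alpha=T$. Outside the ball we lose at most $q$. Thus

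$$\max_{\alpha\in\mathcal A}\Psi(F,\alpha)\ge2\mathcal J(F)-\delta_T,\qquad \delta_T=\frac{\mathbb E_{p_{\rm ft}}q}{1+T}+\mathbb E_{p_{\rm ft}}\big[q\mathbf 1\{\|x\|>T\}\big].$$

The minimax theorem gives one $\alpha\in\mathcal A$ with $\Psi(F,\alpha)\ge2J-\delta_T$ for every $F\in\mathcal F$. Taking $F=0$, and then taking large multiples of any $F$, shows that

$$\mathbb E_{p_{\rm ft}}\frac{q\alpha}{1+\alpha}\ge2J-\delta_T,\qquad \mathbb E_{p_{\rm ft}}[\alpha F]\le\mathbb E_\gamma F\quad(F\in\mathcal F). \tag{7}$$

Fix $\theta\in(0,1)$ and put $\nu=\theta\alpha\,p_{\rm ft}$. This measure has bounded support. Its mass is less than one, by (7) with $F=1$. Let $p_{\rm pt}$ be $\nu$ together with the remaining mass at a point $z_0$, chosen so that the mean is zero.

In both cases, each $\varphi\in\mathcal C$ has a supporting affine function $\ell$ at $z_0$ with $\varphi-\ell\in\mathcal F$. Since $\varphi-\ell$ vanishes at $z_0$, (7) gives

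$$\mathbb E_{p_{\rm pt}}\varphi=\int(\varphi-\ell)\,d\nu+\ell(0)\le\mathbb E_\gamma(\varphi-\ell)+\ell(0)=\mathbb E_\gamma\varphi .$$

Hence $p_{\rm pt}\in\mathcal Q$. In case (i), this uses monotone convergence, since every finite convex function is an increasing limit of members of $\mathcal C$.

For any correction $f$, minimizing pointwise gives

$$2\mathcal L(f)\ge\mathbb E_{p_{\rm ft}}\big[\|f-h\|^2+\theta\alpha\|f\|^2\big]\ge\mathbb E_{p_{\rm ft}}\frac{q\,\theta\alpha}{1+\theta\alpha}\ge\theta(2J-\delta_T).$$

Let $\theta\to1$ and $T\to\infty$. □

### A.1 Proof of Theorem 1

For every $f$ and every $p_{\rm pt}\in\mathcal P$, we have $\mathcal L_{\rm MMSE}(p_{\rm ft},p_{\rm pt})\le\overline{\mathcal L}(f)$. Combining this with (1) and Lemma 1(i) yields

$$\sup_{\mathcal P}\mathcal L_{\rm MMSE}\le\mathcal L^\star\le\inf_{F\ge0\ \mathrm{convex}}\mathcal J(F)\le\sup_{\mathcal P}\mathcal L_{\rm MMSE}.\qquad\square$$

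## B MISSING PROOFS FROM SECTION 4

### B.1 Proof of Proposition 1

(a) Positive semidefiniteness gives $\langle\Lambda,Y\rangle\ge0$. Every matrix feasible for $s_\Lambda(x)$ has the same cost in $t_\Lambda(x)$. Evaluation at $x$ gives the feasible matrix $v(x)v(x)^\top$, whose cost is $P_\Lambda(x)$. This proves the inequalities. Both scores are partial infima of jointly convex problems in $(x,Y)$, so they are convex. The score $t_\Lambda$ is an infimum of 1-Lipschitz functions.

(b) Each score is an infimum of nondecreasing affine functions of $\Lambda$ with gradients $Y$. This gives concavity, monotonicity, and the supergradient property. If $\Lambda\succeq\lambda I$, then $\langle\Lambda,Y\rangle\ge\lambda\operatorname{Tr}Y\ge\lambda\|Y\|_F$. This proves the norm bound. It also proves attainment, because the feasible sets are closed.

(c) The squares in $P_\Lambda-\ell$ are squares of polynomials of degree at most $k$. Since $Y\succeq0$, the functional $\tilde{\mathbb E}$ is nonnegative on them. Therefore

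$$\langle\Lambda,Y\rangle=\tilde{\mathbb E}P_\Lambda\ge\ell(\bar z(Y))\ge\ell(x)-\|\nabla\ell\|\,\|x-\bar z(Y)\|,$$

which implies both claims. □

The next lemma will show that the hierarchy loses nothing in the limit. It uses a theorem of Lasserre (2006): if a polynomial $P$ is nonnegative on $\mathbb R^d$ and $\lambda>0$, then $P(y)+\lambda\sum_{i=1}^d\sum_{j=0}^Ny_i^{2j}/j!$ is a sum of squares for all large $N$.

**Lemma 2** (Polynomial certificates)**.** *Let $F=\max\{\ell_0,\dots,\ell_r\}$, where the $\ell_j$ are affine and $\ell_0=0$. For each $\delta>0$, there is a polynomial $P$ such that every $P-\ell_j$ is a sum of squares and $\mathbb E_\gamma P\le\mathbb E_\gamma F+\delta$.*

*Proof.* Put $\omega(z)=e^{\|z\|^2/8}$. The functions $U/\omega$, with $U$ a polynomial, are dense in $C_0(\mathbb R^d)$. To see this, suppose a finite signed measure $\nu$ annihilates them. The Fourier transform of $\omega^{-1}\nu$ is entire and all its derivatives vanish at zero. Hence $\nu=0$, and density follows from the Hahn–Banach theorem.

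Since $F/\omega\in C_0(\mathbb R^d)$, for each $\lambda>0$ there is a polynomial $U$ with $|F-U|\le\lambda\omega$. Let $\omega_N=\sum_{j\le N}(\|z\|^2/8)^j/j!$. The function $F-U$ grows at most polynomially. Thus, for some $N_0$, we have $F-U\le2\lambda\omega_{N_0}$ outside a ball. Inside that ball, $\omega\le2\omega_N$ for all large $N$. For a large $N\ge N_0$, the polynomial $P_0=U+2\lambda\omega_N$ therefore satisfies

$$F\le P_0\le F+3\lambda\omega\quad\text{on }\mathbb R^d .$$

Apply Lasserre's theorem to each $P_0-\ell_j$ in the variables $y=z/2$, with a common truncation order. This gives a polynomial $\Theta\le\sum_ie^{z_i^2/4}$ such that all $P_0+\lambda\Theta-\ell_j$ are sums of squares. For $P=P_0+\lambda\Theta$,

$$\mathbb E_\gamma P\le\mathbb E_\gamma F+\lambda\big(3(4/3)^{d/2}+\sqrt2\,d\big).$$

Choose $\lambda$ small enough. □

We also record the standard guarantee for (3) (Nemirovski et al., 2009).

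**Lemma 3** (Projected stochastic gradient descent)**.** *Let $\phi(\cdot,x)$ be convex on a closed convex set $\mathcal K$, with subgradients satisfying $\mathbb E_x\|G(\Lambda,x)\|_F^2\le V^2$ on $\mathcal K$. Put $\bar\phi=\mathbb E_x\phi(\cdot,x)$ and $\eta=r/(V\sqrt n)$. If $\Lambda_1,\Lambda^\star\in\mathcal K$ and $\|\Lambda^\star-\Lambda_1\|_F\le r$, then $\mathbb E\bar\phi(\bar\Lambda)\le\bar\phi(\Lambda^\star)+rV/\sqrt n$.*

*Proof.* Projection does not increase the distance to $\Lambda^\star$. Expanding the square and using the subgradient inequality gives

$$2\eta\,\mathbb E[\bar\phi(\Lambda_i)-\bar\phi(\Lambda^\star)]\le\mathbb E\|\Lambda_i-\Lambda^\star\|_F^2-\mathbb E\|\Lambda_{i+1}-\Lambda^\star\|_F^2+\eta^2V^2 .$$

Sum over $i$, divide by $2\eta n$, and apply Jensen's inequality. □

### B.2 Proof of Theorem 2

By (1) and Proposition 1(a), every $\Lambda\succeq0$ satisfies

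$$\overline{\mathcal L}(f_{s_\Lambda})\le\mathcal J(s_\Lambda)\le\mathcal J_k(\Lambda). \tag{8}$$

**Convergence of the hierarchy.** Inequality (8) gives $\mathcal L_k\ge\mathcal L^\star$. Every feasible matrix at level $k+1$ restricts to one at level $k$. Padding $\Lambda$ with zeros therefore keeps its trace and cannot lower its score. Hence $\mathcal L_{k+1}\le\mathcal L_k$.

Fix $\delta>0$. A sum of finite maxima of affine functions is again such a maximum. Lemma 1(i) and Theorem 1 thus give $F=\max\{0,\ell_1,\dots,\ell_r\}$ with $\mathcal J(F)\le\mathcal L^\star+\delta$. The polynomial from Lemma 2 is a sum of squares, so it equals $P_\Lambda$ at some level $k$. Proposition 1(c) gives $s_\Lambda\ge F$, and $\operatorname{Tr}\Lambda\le\mathbb E_\gamma F+\delta$. It follows that $\mathcal L_k\le\mathcal L^\star+2\delta$.

**The bound at a fixed level.** Let $F=\sum_j\varphi_j(u_j^\top z)$ belong to the cone in Lemma 1(ii). Nonnegative univariate polynomials are sums of squares, so $F=P_\Lambda$ at level $k$. Fix $x$, and let $\ell$ be the tangent plane of $F$ at $x$. Each $\varphi_j$ lies above its own tangent line, so $F-\ell$ is also a sum of squares. Proposition 1(c) gives $s_\Lambda(x)\ge F(x)$. Thus $\mathcal J_k(\Lambda)\le\mathcal J(F)$, and Lemma 1(ii) proves (4).

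**Learning.** Take $\phi(\Lambda,x)=(\sqrt{q(x)}-\sqrt{s_\Lambda(x)})_+^2+\operatorname{Tr}\Lambda$, so that $\bar\phi=2\mathcal J_k$. On $\mathcal K$ the score is positive, because $\operatorname{Tr}Y\ge1$. The function $s\mapsto(\sqrt q-\sqrt s)_+^2$ is convex and nonincreasing, with derivative $-(\sqrt{q/s}-1)_+$. By Proposition 1(b), $\phi$ is convex in $\Lambda$, the stated $G$ is a subgradient, and

$$\|G\|_F\le\sqrt D+\frac D\varepsilon\big(\sqrt{qs_\Lambda}-s_\Lambda\big)_+\le\sqrt D+\frac{Dq}{4\varepsilon}.$$

We may therefore take $V=2DH/\varepsilon$.

Since $\mathcal J_k(0)\le H/2$, the infimum defining $\mathcal L_k$ can be restricted to $\operatorname{Tr}\Lambda\le H$. For such $\Lambda$, the matrix $\Lambda^\star=\Lambda+\Lambda_1$ lies in $\mathcal K$ within distance $H$ of $\Lambda_1$. Monotonicity of the score gives $\mathcal J_k(\Lambda^\star)\le\mathcal J_k(\Lambda)+\varepsilon/2$. Lemma 3 with $r=H$ now yields

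$$\mathbb E\,\mathcal J_k(\bar\Lambda)\le\mathcal L_k+\frac\varepsilon2+\frac{DH^2}{\varepsilon\sqrt n}\le\mathcal L_k+\varepsilon .$$

Together with (8), this proves (b).

**The first level.** For $k=1$, the polynomial $P_\Lambda$ is a convex quadratic. Thus $\mathbb E_ps_\Lambda\le\mathbb E_pP_\Lambda\le\operatorname{Tr}\Lambda$ for every $p\in\mathcal P_1$. The loss of $f_{s_\Lambda}$ is then at most $\mathcal J_1(\Lambda)$ throughout $\mathcal P_1$. This extends (b) and proves the reverse of (4). □

## C MISSING PROOFS FROM SECTION 5

We use Gaussian concentration in the following form (Boucheron et al., 2013, Theorem 5.5). If $\varphi$ is 1-Lipschitz, then

$$\mathbb E_\gamma e^{\lambda(\varphi-\mathbb E_\gamma\varphi)}\le e^{\lambda^2/2}\qquad(\lambda\in\mathbb R). \tag{9}$$

**Lemma 4** (Correction energy on a rare event)**.** *If $z$ is 1-subgaussian and $\mathbb P(E)\le e^{-a^2/2}$, then $\mathbb E[\|Mz\|^2\mathbf 1_E]\le\Gamma(2a^2+3)e^{-a^2/2}$.*

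*Proof.* Let $g\sim\mathcal N(0,I_{d_y})$ be independent of $z$. Then

$$\mathbb Ee^{\|Mz\|^2/(4\Gamma)}=\mathbb Ee^{g^\top Mz/\sqrt{2\Gamma}}\le\mathbb Ee^{\|M^\top g\|^2/(4\Gamma)}\le\mathbb Ee^{Z^2/4}=\sqrt2 .$$

The last inequality is Jensen's, since $\|M^\top g\|^2/\Gamma$ is a convex combination of squared standard normals. Put $b=2\Gamma a^2$. The inequality $y_+\le e^{y-1}$ gives

$$\|Mz\|^2\mathbf 1_E\le b\mathbf 1_E+(\|Mz\|^2-b)_+\le b\mathbf 1_E+4\Gamma\exp\Big(\frac{\|Mz\|^2-b}{4\Gamma}-1\Big).$$

Take expectations and use $4\sqrt2/e<3$. □

### C.1 Proof of Theorem 3

**Retention.** Fix $\Lambda\in\mathcal K$ and $p_{\rm pt}\in\mathcal P$. The score $t_\Lambda$ is convex and 1-Lipschitz, with $\mathbb E_\gamma t_\Lambda\le A+1=\tau-1-a$. Since $a\ge0$, the function $e^{at_\Lambda}$ is convex. Markov's inequality, the definition of $\mathcal P$, and (9) give

$$\mathbb P_{p_{\rm pt}}(t_\Lambda\ge\tau-1)\le\mathbb E_\gamma e^{a(t_\Lambda-\tau+1)}\le e^{-a^2/2}.$$

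Every member of $\mathcal P$ is 1-subgaussian, because $e^{w^\top x}$ is convex. Lemma 4 now gives the retention bound.

**A certificate for $K$ gates.** Fix unit vectors $u_1,\dots,u_K$ and set

$$P(z)=A\Big(1-\frac1{2k}\Big)+\frac A{2k}\sum_{j=1}^K\Big(\frac{u_j^\top z}{A}\Big)^{2k}.$$

This is a sum of squares, so $P=P_\Lambda$ for some $\Lambda\succeq0$. The arithmetic–geometric mean inequality gives $\mathbb EZ^{2k}=1\cdot3\cdots(2k-1)\le k^k$. Since $A^{2k}=k^kK$, we obtain $\operatorname{Tr}\Lambda=\mathbb E_\gamma P\le A$.

The univariate polynomial $1-\frac1{2k}+\frac{y^{2k}}{2k}-y$ is nonnegative, with minimum zero at $y=1$. Hence $P-u_j^\top z$ is a sum of squares for every $j$. Put $\Lambda^\star=\Lambda+\Lambda_1$. It lies in $\mathcal K$ within distance $A$ of $\Lambda_1$. By Proposition 1, $t_{\Lambda^\star}(x)\ge\max\{0,\max_ju_j^\top x\}$, so

$$(\tau-t_{\Lambda^\star}(x))_+\le\tau\,\mathbf 1\big\{\max_ju_j^\top x<\tau\big\}. \tag{10}$$

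**Adaptation.** The function $\phi(\Lambda,x)=q(x)(\tau-t_\Lambda(x))_+$ is convex in $\Lambda$, and the stated $G$ is a subgradient. Where $t_\Lambda(x)<\tau$, Proposition 1(b) gives $\|Y\|_F\le D\tau$. Lemma 3 therefore applies with $V=HD\tau$ and $r=A$.

The gate is closed only where $\tau-t_\Lambda>1$, so $\mathcal L_{\rm ft}(f_\Lambda)\le\bar\phi(\Lambda)/2$. Using (10),

$$\mathbb E\,\mathcal L_{\rm ft}(f_{\bar\Lambda})\le\frac\tau2\mathbb E_{p_{\rm ft}}\Big[q\,\mathbf 1\big\{\max_ju_j^\top x<\tau\big\}\Big]+\frac{AHD\tau}{2\sqrt n}.$$

The last term is at most $\varepsilon$. Take the infimum over the $u_j$. □

### C.2 Proof of Corollary 1

The choice of $\tau$ gives $a=\rho-\tau=(\rho-A-2)/2$. Take $u_j=\mu_j/\|\mu_j\|$. An input from component $j$ misses all gates only if $u_j^\top z_j<-a$. This event has probability at most $e^{-a^2/2}$.

On that component, $q\le2\|M\mu_j\|^2+2\|Mz_j\|^2$. The mixture average of $\|M\mu_j\|^2$ is at most $\mathbb E_{p_{\rm ft}}q\le H$, because the $z_j$ are centered. Lemma 4 and $\Gamma\le H$ give

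$$\mathrm{OPT}_K(\tau)\le2H(a^2+2)e^{-a^2/2}.$$

By Theorem 3, the expected worst-case loss is at most $H(2\tau+1)(a^2+2)e^{-a^2/2}+\varepsilon$. Since $A\ge1$, we have $\rho\ge3$ and $0\le a\le(\rho-3)/2$, so $a^2+2\le\rho^2/4$. Also $2\tau+1\le4\rho$. This proves (5).

For the converse, put $u=\mu/\rho$. On $E=\{u^\top x\ge\rho/2\}$, the density of $\mathcal N(\mu,I)$ is at least that of $\gamma$. Since $\|f-h\|^2+\|f\|^2\ge q/2$, every correction has loss at least $\frac14\mathbb E_\gamma[q\mathbf 1_E]$. Splitting $x$ along $u$ and its orthogonal complement gives

$$\mathbb E_\gamma[q\mathbf 1_E]=\|Mu\|^2\,\mathbb E\big[Z^2\mathbf 1\{Z\ge\rho/2\}\big]+(\Gamma-\|Mu\|^2)\,\mathbb P(Z\ge\rho/2).$$

This is at least $\Gamma\,\mathbb P(Z\ge\rho/2)$, because $\rho/2\ge1$. □

## D MISSING PROOFS FROM SECTION 6

### D.1 Proof of Theorem 4

We build a mixture in which every set of $k$ coordinates is exactly Gaussian. We then hide its active coordinates and show that a fixed query is unlikely to detect them.

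**Choose a code.** Since $K\ge e^k$, we have $m\ge k$. Let $r=\lfloor\log_2K\rfloor$. We choose $b_1,\dots,b_m\in\mathbb F_2^r$ so that any $k$ of them are linearly independent, using Varshamov's greedy argument. Each new vector must avoid all sums of at most $k-1$ earlier vectors. The number of excluded vectors is at most

$$\sum_{i\le k-1}\binom{m-1}{i}\le\frac12\sum_{i\le k}\binom mi\le\frac12\Big(\frac{em}k\Big)^k\le\frac K2<2^r,$$

so the choice is always possible.

**Define the populations.** The family is indexed by an injection $S:[m]\to[d]$ and signs $\sigma\in\{\pm1\}^m$. The population $p_{S,\sigma}$ has one equally weighted component for each $y\in\mathbb F_2^r$. In that component the coordinates are independent, and

$$x_{S(i)}=\sigma_i(-1)^{\langle y,b_i\rangle}\max\{Z_i,Z_i'\},$$

where $Z_i,Z_i'$ are independent standard normals. All remaining coordinates are standard normal.

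The maximum has mean $1/\sqrt\pi$, and after centering it is 1-subgaussian by (9). Each centered component is therefore 1-subgaussian. Since $A^2/e\ge4$, we have $m\ge4A^2/(5e)$. Each component mean thus has squared norm $m/\pi\ge A^2/16$, and $p_{S,\sigma}\in\mathcal M(K,A/4)$.

**Expand the density.** Let $\Phi$ be the standard normal distribution function and put $\chi=2\Phi-1$. This function is odd, and $\chi(Z)$ is uniform on $[-1,1]$. The functions $\chi_T(x)=\prod_{i\in T}\sqrt3\,\chi(x_i)$, for $T\subseteq[d]$, are therefore orthonormal in $L^2(\gamma)$.

The variable $\pm\max\{Z,Z'\}$ has density $1\pm\chi$ relative to a standard normal. Multiplying these densities and averaging over $y$ gives

$$\frac{dp_{S,\sigma}}{d\gamma}=1+\sum_{c\in\mathcal Z}3^{-|c|/2}\Big(\prod_{i\in c}\sigma_i\Big)\chi_{S(c)}, \tag{11}$$

where $\mathcal Z$ consists of the nonempty $c\subseteq[m]$ with $\sum_{i\in c}b_i=0$. Every such $c$ has more than $k$ elements. Integrating out all but $k$ coordinates therefore removes every term of the sum. As $k\ge4$, all moments of degree at most four are Gaussian. In particular, $\mathbb E[xx^\top]=I$ and $\mathbb Eq^2=\mathbb E_\gamma q^2\le3\Gamma^2$.

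**Bound one query.** Draw $S$ and $\sigma$ independently and uniformly. For $\psi\in L^2(\gamma)$, write $\Delta(\psi)=\mathbb E_{p_{S,\sigma}}\psi-\mathbb E_\gamma\psi$ and $\hat\psi(T)=\mathbb E_\gamma[\psi\chi_T]$. In (11), distinct sets $c$ have orthogonal sign products. Moreover, $S(c)$ is a uniform subset of size $|c|$. Hence

$$\mathbb E_{S,\sigma}\Delta(\psi)^2=\sum_{c\in\mathcal Z}3^{-|c|}\,\mathbb E_S\hat\psi(S(c))^2\le\sum_{j=k+1}^m3^{-j}\frac{\binom mj}{\binom dj}\sum_{|T|=j}\hat\psi(T)^2\le\beta\,\mathbb E_\gamma\psi^2 . \tag{12}$$

The last step uses $\binom mj/\binom dj\le(m/d)^j$ and Bessel's inequality.

**Bound the loss.** The oracle answers $\mathbb E_\gamma\psi$ whenever this is valid, and otherwise answers exactly. Fix the algorithm's random seed. Consider the run in which every answer is $\mathbb E_\gamma\psi$. Its queries and its output $f_0$ do not depend on $(S,\sigma)$. By (12), Markov's inequality, and a union bound, the actual run coincides with this one with probability at least $1-N\beta/\xi^2$.

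Project $f_0(x)$ onto the segment from $0$ to $Mx$, obtaining $g(x)Mx$ with $0\le g\le1$. This does not increase the distance to either endpoint. With $\psi_0=(1-g)^2q$, we get

$$\mathcal L(f_0)\ge\tfrac12\mathbb E_\gamma\big[\big((1-g)^2+g^2\big)q\big]+\tfrac12\Delta(\psi_0)\ge\frac\Gamma4-\frac12|\Delta(\psi_0)| .$$

Since $\mathbb E_\gamma\psi_0^2\le3\Gamma^2$, inequality (12) gives $\frac12\mathbb E|\Delta(\psi_0)|\le\Gamma\sqrt\beta$. The loss is nonnegative when the two runs differ. Averaging over $(S,\sigma)$ and the seed therefore proves (6) on average over the family, and hence for some member.

Finally, if $A^2\le\sqrt d$, then $\beta\le(3e)^{-5}d^{-(k+1)/2}$, so $4\sqrt\beta\le1/4$. Expected loss at most $\Gamma/8$ then requires $N/\xi^2\ge1/(4\beta)\ge d^{(k+1)/2}$. □

### D.2 An SQ implementation of Theorem 3

In the training objective, replace $q$ by $q'=\min\{q,H^2/\varepsilon\}$. Since $\mathbb E(q-q')\le\varepsilon\,\mathbb Eq^2/H^2\le\varepsilon$, this adds at most $\varepsilon/2$ to the FT bound.

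Every entry of $G$ is now bounded by $H^2D\tau/\varepsilon$. Thus $D^2$ queries estimate the population subgradient with Frobenius error at most $\zeta=\xi H^2D^2\tau/\varepsilon$. The set $\mathcal K$ has diameter at most $2A$. In the proof of Lemma 3, this error adds at most $2A\zeta$ to the bound and replaces $V$ by $V+\zeta$.

For $\varepsilon\le H$, take $\xi=\varepsilon^2/(AH^2D^2\tau)$, so that $\zeta=\varepsilon/A\le V$. The FT guarantee then holds with $O(\varepsilon)$ in place of $\varepsilon$, after $nD^2$ queries. The retention guarantee is unchanged, because every iterate remains in $\mathcal K$. □
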